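# Noise-Tolerant Multi-pass Streaming Algorithms Might as Well Store Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A streaming algorithm receives $n$ i.i.d. samples. It must decide whether they all come from a known distribution $\mu$, or whether a $p$ fraction comes from an unknown planted distribution $\nu$. We prove two theorems about algorithms that do this in $k$ passes with $s$ bits of memory.

1. For every such problem with $p\le 0.99$, the algorithm yields a *one-pass* tester for $\nu$ whose memory holds only $O(pks+\log(kn))$ *unmodified samples* and a few counters. The tester reads quasi-polynomially many samples, and polynomially many when $p$ is polynomially small. Hence one-pass lower bounds imply, as a black box, multi-pass lower bounds for the noisy problem.
2. If $r$ samples of $\nu$ look like independent samples of $\mu$, then $np^{r+1}(ks)^r=\Omega_r(1)$. The case $r=1$ is the needle theorem of Braverman, Garg, Li, Wang, Woodruff and Zhang (STOC, 2024). For all constant $r$ and $k$, the bound is tight up to logarithmic factors. For example, detecting a line among random outliers over a large finite field takes $\tilde\Theta(1/(p^3s^2))$ samples.

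Both proofs rest on a *watch list*: a short, slowly changing list of stream positions that accounts for what the memory knows about planted samples.

## 1 Introduction

Many problems on stochastic streams have the following form. There is a known distribution $\mu$ with full support on a finite set $\mathcal X$, and a finite family $\mathcal F$ of planted distributions. Write
$$\nu_p=(1-p)\mu+p\nu .$$
An algorithm *detects $\mathcal F$ at rate $p$* if, with probability at least $2/3$, it outputs $0$ on samples of $\mu$ and outputs $1$ on samples of $\nu_p$, for every $\nu\in\mathcal F$. The work of Braverman et al. [BGL+24] suggests two general questions about such problems.

**The power of extra passes.** For the coin problem, [BGL+24] simulate $k$ passes by one pass and then invoke the one-pass bound of [BGW20]. Their simulation edits the stream and corrects for the edits, which is possible because the quantity of interest is a sum.

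Elsewhere, multi-pass bounds have needed their own proofs [DS18, LWZ25, LL25]. Raz's theorem on parity learning [Raz16] was extended to two passes in [GRT19], to constantly many in [LTWY23], and only recently to more [Par27]. Other bounds were proved for a single pass [GKLR21, LPN27, PGV+27]. One can always guess the memory states at the ends of the passes and check the guess, but this multiplies the number of samples by $2^{(k-1)s}$. Is there an efficient simulation that works for every problem?

**Needles of higher order.** In the needle problem, $\mu$ is uniform and $\nu$ is a point mass at a random element. Following [AMOP08, CMVW16, LZ23], the optimal tradeoff $ksp^2n=\Omega(1)$ was proved in [BGL+24]. Garg, Hastings, Pabbaraju and Sharan [GHPS26] extended the method to many planted structures. Their hypothesis concerns a single planted sample, and their bounds are again quadratic in $1/p$.

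A needle is exposed by two planted samples. A hidden line is exposed only by three, and a hidden polynomial of degree less than $r$ only by $r+1$. The standard small-memory method, RANSAC [FB81], fits a curve to $r$ samples and checks it against later ones, using about $p^{-(r+1)}$ samples in total. Can sketching or extra passes do better? We know of no earlier result that determines this exponent for any $r\ge2$, even for one pass.

### 1.1 Our Contributions

We use the parameters
$$T=2kn,\qquad \Lambda=1+\frac{\log T}{\log(1/p)},\qquad c_0=1500,$$
and assume that $T$ exceeds a large absolute constant. The letter $C$ denotes a large enough absolute constant.

#### 1.1.1 Eliminating Passes and Sketches

**Theorem 1.1 (Simulation).** *Let $0<p<1$ and $K\ge T^{c_0\Lambda}$. Let $\mathsf M$ be a $k$-pass algorithm with $s$ bits of memory on $n$ samples. There is a one-pass algorithm $\mathsf O$ that reads at most $K^5$ samples, and whose memory consists of*
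$$O\!\left(\frac{p\,\Lambda\,ks}{\log K}+\Lambda+\log T\right)$$
*of these samples and $O(\log K)$ further bits, such that:*

1. *On samples of $\mu$, it outputs $0$ with probability at least $0.99$.*
2. *If the acceptance probabilities of $\mathsf M$ on $\nu_p^n$ and $\mu^n$ differ by at least $1/T$, then on samples of $\nu$ it outputs $1$ with probability at least $0.99$.*

The theorem assumes nothing about $\nu$, and $\mathsf O$ does not depend on $\nu$.

Take $p=0.99$. Then any multi-pass tester that tolerates 1% of its samples being replaced by background noise can be replaced by a one-pass tester that stores $O(ks/\log T+\log T)$ samples and reads $T^{O(\log T)}$. If $p\le T^{-\Omega(1)}$, the tester reads only $\mathrm{poly}(T)$ samples.

This is a normal form for stochastic streams, in the spirit of the one Li, Nguyen and Woodruff [LNW14] gave for turnstile streams. Like theirs, it is non-uniform and does not control running time. It is informative when $|\mathcal X|$ is much larger than $K$, so it does not reprove the coin bound.

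**Corollary 1.2 (Lifting).** *Let samples be $b$-bit strings and let $K\ge T^{c_0\Lambda}$. Suppose that every private-coin one-pass algorithm detecting $\mathcal F$ at rate $1$ from $K^5$ samples needs $s_1\ge C(b\Lambda+b\log T+\log K)$ bits. Then detecting $\mathcal F$ at rate $p$ in $k$ passes over $n$ samples requires*
$$ks=\Omega\!\left(\frac{s_1}{p}\cdot\frac{\log K}{b\,\Lambda}\right).$$

#### 1.1.2 The Needle Problem of Order $r$

**Theorem 1.3 (Multi-Pass Lower Bound of Order $r$).** *For every integer $r\ge1$ there is a constant $C_r=O(r^2)$ with the following property. Let $\nu$ be a random distribution with*
$$\|\mathbb E[\nu^r]-\mu^r\|_{TV}\le\delta,\qquad\text{where } 0<\delta\le p^{C_r}.$$
*If a $k$-pass algorithm with $s$ bits of memory distinguishes $\mu^n$ from $\mathbb E[\nu_p^n]$ with advantage $1/3$, then*
$$n\,p^{r+1}\,ks\left(1+\frac{ks}{\log(1/\delta)}\right)^{r-1}=\Omega_r(1).$$
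*In particular, $np^{r+1}(ks)^r=\Omega_r(1)$.*

For $r=1$ this gives the needle lower bound of [BGL+24], with no condition on the domain size.

In the *hidden polynomial problem*, $\mu$ is uniform on $\mathbb F_q^2$, and $\nu_\theta$ is uniform on the graph of a polynomial $\theta$ of degree less than $r$.

**Corollary 1.4 (Hidden Polynomials).** *Let $p\le1/2$.*

1. *Fix $r$. Let $q\ge r^2p^{-C_r}$ and $Cr\log q\le s\le(\log q)/p$. Detection in $k$ passes requires $\Omega_r\big(\frac{\log^{r-1}q}{p^{r+1}(ks)^r}\big)$ samples. Detection in one pass is possible with $O_r\big(\frac{\log^rq}{p^{r+1}s^r}\big)$ samples.*
2. *Let $r$ be even, with $C(\Lambda+\log T)\le r\le\sqrt q$, and let $q\ge\max\{T^{50c_0\Lambda},C/p^2\}$. Detection requires $ks=\Omega\big(\frac{r\log q}{p\Lambda}\big)$. One pass with $O\big(\frac{r\log q}{p}\big)$ bits and $O(r/p)$ samples suffices.*

By the first part, Theorem 1.3 is tight within one logarithm for constant $k$, and RANSAC has the optimal exponent. By the second, the leading term in Theorem 1.1 is optimal within a factor $O(\Lambda)$.

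We also obtain a gap theorem. Up to a polynomial change in the number of samples, no problem benefits from memory between a few samples and $p^{-(1-\gamma)}$ bits.

**Corollary 1.5 (Gap Theorem).** *Fix $\alpha,\gamma>0$ and let $p$ be small enough. Suppose $\mathcal F$ can be detected at rate $p$ with $n\le p^{-\alpha}$ and $ks\le p^{-(1-\gamma)}$. Then it can be detected at the same rate in one pass over $p^{-O(1)}$ samples, storing $O(1)$ samples and $O(\log(1/p))$ bits.*

### 1.2 Technical Overview

**Watch lists.** Run $\mathsf M$ on samples of $\mu$, and independently *mark* each position with probability $p$. The marks are the positions that would have been planted.

Call a sample *light* given some information if its conditional density with respect to $\mu$ is at most $K$. A light sample can be produced by rejection sampling. Moreover, changing its source from $\mu$ to $\nu$ has little effect, unless an explicit bounded statistic already tells $\nu$ from $\mu$.

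We maintain a short list of positions, chosen without looking at the marks. Each new position joins the list and one position leaves. The departing sample is light given the memory and the marked samples that remain on the list.

Noise is what makes this possible. If the memory holds the XOR of the listed samples, each one is determined by the others, but one unmarked sample on the list hides the relation. Noise plays a similar role in "bounded independence plus noise" [HLV17, FK18]. Isolating the few coordinates that a message constrains is familiar from lifting theorems [GPW17].

**Sweeping back and forth.** We move a cut across the stream $2k$ times, in alternating directions. Each sweep builds a new watch list while undoing the previous one. Undoing a light departure gives a light arrival. So the marked samples on the two lists form a small buffer that changes only by light arrivals and departures.

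The algorithm $\mathsf O$ imitates this buffer with fresh samples and never stores a memory state of $\mathsf M$. A reversibility argument shows that it either reproduces the output distribution of $\mathsf M$ or finds a statistic that exposes $\nu$. The idea of regenerating a stream to fit given memory states comes from [BGL+24]. Rejection sampling from fresh data was used to reduce interaction in [JMNR19].

**The sharp exponent.** For Theorem 1.3 we build an ideal process that plants a sample only when at most $r-2$ marked positions are on the watch list. It never holds enough planted samples to notice $\nu$. We then bound its KL divergence from the true planted process.

There are $O(np)$ marks. Each is blocked with probability about $(pks)^{r-1}$. A blocked mark costs the information about its sample that survives to the next mark, which is $O(pks)$ on average. This last estimate is a variant of the information bound of [BGW20, BGL+24]. The product of the three factors is $np^{r+1}(ks)^r$.

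### 1.3 Future Directions

We do not know whether a simulation like Theorem 1.1 exists at $p=1$, or when $\mu$ is unknown. It is also open whether polynomially many samples suffice for constant $p$.

### 1.4 Organization

Section 2 fixes notation, and Section 3 constructs watch lists. Section 4 proves Theorem 1.1 and Section 5 proves Theorem 1.3. Section 6 contains the upper bounds. The proofs of the facts and claims appear in the appendices.

## 2 Preliminaries

We write $\log$ for the base-2 logarithm, and measure KL divergence and mutual information in nats. We write $\mu(f)=\sum_{x\in\mathcal X}\mu(x)f(x)$, and $\mathbb E[Z;\mathcal E]$ for $\mathbb E[Z\,\mathbb 1_{\mathcal E}]$.

**Multi-pass streaming algorithms.** An algorithm has $s\ge1$ bits of memory. Its transitions may depend arbitrarily on the pass, on the position, and on a public random string $\omega$. Let $\mathsf M_{(i,j)}$ be its state after $j$ samples of pass $i$. The output is a function of $(\omega,\mathsf M_{(k,n)})$.

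**The null experiment.** Draw independently the string $\omega$, a stream $X\sim\mu^n$, and a set $P\subseteq[n]$ of marks containing each position with probability $p$. Unless we say otherwise, $\Pr$ and $\mathbb E$ refer to this experiment.

Let $L(x)=\nu(x)/\mu(x)$, and extend $L$ multiplicatively to tuples and multisets. The symbol $\bot$ means "no sample", and $\mu(\bot)=L(\bot)=1$. Then
$$\Pr[\mathsf M(\nu_p^n)=o]=\mathbb E[L(X_P);\ \mathsf M(X)=o].\tag{1}$$

**Transcripts across a cut.** For $0\le c\le n$, cut $c$ separates $X_{\le c}$ from $X_{>c}$. For $0\le h\le2k$, let $W^h_c$ consist of the first $h$ entries of
$$\mathsf M_{(1,c)},\ \mathsf M_{(1,n)},\ \mathsf M_{(2,c)},\ \mathsf M_{(2,n)},\ \dots,\ \mathsf M_{(k,c)},\ \mathsf M_{(k,n)}.$$
This is a two-party transcript. The left side sends the odd messages and the right side sends the even ones.

**Fact 2.1.** *Fix $\omega$ and $h$.*

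- *(a) For $c\le c'$, the transcript $W^h_c$ is a function of $(W^h_{c'},X_{\le c})$, and $W^h_{c'}$ is a function of $(W^h_c,X_{(c,c']})$.*
- *(b) Given $W^h_c$ at any set of cuts, the blocks of $X$ separated by these cuts are independent. The law of a block between two cuts depends only on the transcripts at those two cuts.*

**Conditional densities.** For $Z$ with values in $\mathcal X\cup\{\bot\}$, let $\mathrm{den}(Z\mid V)$ be the random variable obtained by evaluating $\Pr[Z=z\mid V=v]/\mu(z)$ at $(Z,V)$.

**Fact 2.2.** *Let $a>0$.*

- *(a) If $V$ is a function of $V'$, then $\Pr[\mathrm{den}(Z\mid V)>a\,\mathrm{den}(Z\mid V')]\le1/a$.*
- *(b) If $Q$ takes at most $D$ values, then $\Pr[\mathrm{den}(Z\mid V,Q)>aD\,\mathrm{den}(Z\mid V)]\le1/a$.*
- *(c) If $Z$ is never $\bot$, then $\mathbb E[1/\mathrm{den}(Z\mid V)\mid V]\le1$.*

## 3 Watch Lists and Their Properties

Fix $K\ge T^{c_0\Lambda}$ and set
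$$\varepsilon=T^{-20},\qquad R=\left\lceil c_0\Lambda\left(1+\frac{ks}{\log K}\right)\right\rceil,\qquad t=\lceil12pR+21\log T\rceil .$$

### 3.1 The Eviction Lemma

**Lemma 3.1.** *Fix $\omega$. Let $W$ be a function of $X$ with at most $2^{2ks}$ values. Let $J$ be a function of $X$ whose values are $(R+1)$-element subsets of $[n]$. There is an index $d\in J$, determined by $(W,J,X_J)$, with the following property.*

*Let $Q$ be any function of $(X,P)$ with at most $K^{1/4}$ values. Let $Z$ equal either $X_d$ or $\bot$, the choice being determined by $(P,d,Q)$. Let $V$ be any function of*
$$V^*=\big(P,W,J,d,Q,X_{(J\cap P)\setminus\{d\}}\big).$$
*Then $\Pr[\mathrm{den}(Z\mid V)>K]\le\varepsilon/3$.*

*Proof.* Put $a=T^{30}$, $m=\lceil\log a\rceil$ and $p_1=p^{1/m}$. Since $1-e^{-x}\ge x/(1+x)$, we have
$$\frac1{1-p_1}\le1+\frac m{\ln(1/p)}\le45\Lambda .$$
For fixed $i\in[n]$ and $U\subseteq[n]$, define
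$$g_i(U)=\mathrm{den}\big(X_i\mid W,J,X_{(J\cap U)\setminus\{i\}}\big).$$
When $i\in J$, this is determined by $(W,J,X_J)$.

*Step 1: few samples are heavy in a random order.* Draw $u\in[0,1]^n$ uniformly, and let $U_i=\{i':u_{i'}<u_i\}$. For every ordering, the chain rule gives
$$\prod_{i\in J}g_i(U_i)=\frac{\Pr[X_J\mid W,J]}{\prod_{i\in J}\mu(X_i)}\le\frac1{\Pr[W,J]},$$
where the probabilities are evaluated at the realized values. The right side has expectation at most $2^{2ks}n^{R+1}$.

Applying Fact 2.2(c) along the ordering gives $\mathbb E\prod_{i\in J}\max\{1,1/g_i(U_i)\}\le2^{R+1}$. By Markov's inequality, with probability at least $1-2/a$,
$$\prod_{i\in J}\max\{1,g_i(U_i)\}\le a^2\,2^{2ks}\,T^{R+1}.$$
On this event, the number $H$ of indices $i\in J$ with $g_i(U_i)>K^{1/4}$ is at most
$$H_0=\frac{4\,(2ks+(R+61)\log T)}{\log K}.$$
Thus $\mathbb E\max\{0,H-H_0\}\le 2n/a\le T/a$. So $\mathbb E[H\mid X]\le H_0+1$ except with probability $T/a$.

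*Step 2: choice of $d$.* Let
$$\beta_i=\Pr_u\big[g_i(U_i)>K^{1/4}\ \big|\ X,\ u_i>p_1\big],$$
and let $d$ be the first minimizer of $\beta_i$ over $J$. We have $(1-p_1)\sum_{i\in J}\beta_i\le\mathbb E[H\mid X]$. Hence, except with probability $T/a$,
$$\beta_d\le\frac{45\Lambda(H_0+1)}{R+1}\le\frac{360\Lambda(1+ks/\log K)}{R+1}+\frac{360\Lambda\log T}{\log K}\le\frac12 .$$

*Step 3: amplification.* We use the intersection trick of [BT87]. Take independent copies $u^1,\dots,u^m$ of $u$, and realize $P$ as $\{i:u^\ell_i<p_1\text{ for all }\ell\}$.

Fix $i$. The value $g_i(P)$ does not depend on whether $i\in P$, so we may condition on $u_i^\ell>p_1$ for all $\ell$. Then $P\subseteq U_i^\ell$ for every $\ell$. Under this conditioning, let $\gamma_i$ be the probability, given $X$, that $g_i(P)>a\,g_i(U^\ell_i)$ for some $\ell$. Fact 2.2(a) gives $\mathbb E\gamma_i\le m/a$.

By independence of the copies,
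$$\Pr[g_i(P)>aK^{1/4}\mid X]\le\beta_i^m+\gamma_i .$$
Since $d$ is a function of $X$,
$$\Pr[g_d(P)>aK^{1/4}]\le\frac Ta+2^{-m}+\frac{nm}a\le T^{-28}.$$

*Step 4: changing the conditioning.* For each fixed $i$, add $(d,Q)$ to the conditioning in $g_i(P)$ using Fact 2.2(b). A union bound over $i$ shows that $\mathrm{den}(Z\mid V^*)\le a^2nK^{1/2}$, except with probability $T^{-28}+n/a$. By Fact 2.2(a), $\mathrm{den}(Z\mid V)\le a^3nK^{1/2}\le K$, except with a further probability $1/a$. The total is at most $\varepsilon/3$. ∎

### 3.2 Sweeps

For $h=1,\dots,2k$, *sweep $h$* moves a cut across the stream one position at a time. Odd sweeps go from cut $0$ to cut $n$, and even sweeps go back.

The *watch list* $J^h_c$ is empty at the start of the sweep. When the cut moves from $c$ to $c'$ across position $j$, we add $j$ to the list. If the list now has $R+1$ elements, we evict the index $d^h_j$ given by Lemma 3.1 for $W=W^h_{c'}$ and $J=J^h_c\cup\{j\}$. The resulting list is $J^h_{c'}$.

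Let $Z^h_j=X_{d^h_j}$ if an index is evicted and it is marked, and let $Z^h_j=\bot$ otherwise. Let
$$A^h_c=(J^h_c,\ X_{J^h_c\cap P}).$$
We also define a leftward sweep $0$, with empty lists and $d^0_j=j$.

Induction using Fact 2.1(a) gives the following property.

> **Locality.** The list $J^h_{c'}$ and the index $d^h_j$ are functions of $\omega$, $W^h_{c'}$ and the samples that sweep $h$ has crossed. They do not depend on $P$.

The *state* of sweep $h$ at cut $c$ is
$$(\omega,\ P,\ W^h_c,\ A^h_c,\ A^{h-1}_c).$$
Its two lists lie on opposite sides of the cut. The last state of a sweep and the first state of the next determine each other, and we identify them. Indeed, in both states one list is empty, and the new message repeats the previous one.

We obtain states $\Xi_0,\dots,\Xi_T$. The *buffer* $Y_\tau=Y(\Xi_\tau)$ is the multiset of marked samples on the two lists. If step $\tau$ is the crossing of position $j$ in sweep $h$, its *arrival* is $Z_\tau^+=Z^{h-1}_j$ and its *departure* is $Z^-_\tau=Z^h_j$. The step is *regular* if
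$$\mathrm{den}(Z^+_\tau\mid\Xi_{\tau-1})\le K,\qquad\mathrm{den}(Z^-_\tau\mid\Xi_\tau)\le K,\qquad|Y_{\tau-1}|,|Y_\tau|\le t.$$

**Lemma 3.2.** *We have $Y_0=\emptyset$, and $Y_{\tau-1}+Z^+_\tau=Y_\tau+Z^-_\tau$ as multisets. Each step is regular with probability at least $1-\varepsilon$.*

*Proof.* Let the step go from $c$ to $c'$ across $j$ in sweep $h$. Both sides of the identity consist of the marked samples in $J^h_c\cup\{j\}\cup J^{h-1}_{c'}$.

For the departure, condition on $(\omega,P,W^h_{c'})$. By locality, $(Z^h_j,A^h_{c'})$ depends only on the samples behind the cut, and $A^{h-1}_{c'}$ depends only on those ahead. By Fact 2.1(b),
$$\mathrm{den}(Z^-_\tau\mid\Xi_\tau)=\mathrm{den}(Z^h_j\mid\omega,P,W^h_{c'},A^h_{c'}).$$

For the arrival, condition on $(\omega,P,W^{h-1}_c)$. Message $h$ is sent by the side that sweep $h$ has crossed, so $(W^h_c,A^h_c)$ depends only on that side. The pair $(Z^{h-1}_j,A^{h-1}_c)$ depends only on the other side. Therefore
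$$\mathrm{den}(Z^+_\tau\mid\Xi_{\tau-1})=\mathrm{den}(Z^{h-1}_j\mid\omega,P,W^{h-1}_c,A^{h-1}_c).$$

By Lemma 3.1, each of these densities exceeds $K$ with probability at most $\varepsilon/3$. (For sweep $0$, or when nothing is evicted, the density is $1$.)

Finally, the two lists have at most $2R$ elements in total and are independent of $P$. So $\Pr[|Y_\tau|\ge t]\le(2eRp/t)^t\le2^{-t}\le T^{-21}$. ∎

## 4 Simulating Multiple Passes by Storing Samples

We now prove Theorem 1.1. For a value $\xi$ of $\Xi_\tau$, define
$$f^+_\xi(z)=\frac{\Pr[Z^+_{\tau+1}=z,\ \text{step }\tau+1\text{ regular}\mid\Xi_\tau=\xi]}{\mu(z)},\qquad f^-_\xi(z)=\frac{\Pr[Z^-_\tau=z,\ \text{step }\tau\text{ regular}\mid\Xi_\tau=\xi]}{\mu(z)}.$$
These functions take values in $[0,K]$ and do not depend on $\nu$. Their *imbalances* under $\nu$ are
$$\Delta^\pm(\xi)=f^\pm_\xi(\bot)+\nu(f^\pm_\xi)-1 .$$
We omit the sign $-$ at $\tau=0$ and the sign $+$ at $\tau=T$.

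Define weights and flows by
$$\pi_\tau(\xi)=\Pr[\Xi_\tau=\xi]\,L(Y(\xi)),$$
$$F_\tau(\xi,\xi')=\mathbb E\big[L(Y_{\tau-1})L(Z^+_\tau);\ \Xi_{\tau-1}=\xi,\ \Xi_\tau=\xi',\ \text{step }\tau\text{ regular}\big].$$
By Lemma 3.2, the integrand also equals $L(Y_\tau)L(Z^-_\tau)$. Hence
$$\sum_{\xi'}F_\tau(\xi,\xi')=\pi_{\tau-1}(\xi)(1+\Delta^+(\xi)),\qquad\sum_\xi F_\tau(\xi,\xi')=\pi_\tau(\xi')(1+\Delta^-(\xi')).\tag{2}$$
We write $\pi_\tau(Y)$ and $F_\tau(Y,Y')$ for the sums over all states with the given buffers.

A *node* is a pair $(\tau,Y)$ with $\Pr[Y_\tau=Y]>0$. Put $\eta=T^{-5}$ and
$$\Gamma_\tau(Y)=\mathbb E\big[\Delta^+(\Xi_\tau)^2+\Delta^-(\Xi_\tau)^2\ \big|\ Y_\tau=Y\big].$$
The node is *good* if $\Gamma_\tau(Y)\le\eta^2$, and *bad* otherwise. At a good node, $\mathbb E[\,|\Delta^\pm(\Xi_\tau)|\mid Y_\tau=Y]\le\eta$.

### 4.1 Construction of $\mathsf O$

The algorithm holds a node. It has two subroutines.

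**Move.** To move forward from $(\tau-1,Y)$, let
$$w(z,Y')=\frac{\Pr[Z^+_\tau=z,\ Y_\tau=Y',\ \text{step }\tau\text{ regular}\mid Y_{\tau-1}=Y]}{\mu(z)}.$$
A trial reads one sample $x$ and goes to $(\tau,Y')$ with probability $(w(x,Y')+w(\bot,Y'))/(2K)$. These probabilities sum to at most $1$, and every possible $Y'$ is contained in $Y+x$. The move *fails* if $\lceil K^2\rceil$ trials produce no transition. A backward move is defined symmetrically, using $Z^-_\tau$ and conditioning on $Y_\tau$.

On samples of $\nu$, a forward trial goes to $Y'$ with probability $F_\tau(Y,Y')/(2K\pi_{\tau-1}(Y))$. By (2), a move from a good node fails with probability at most $e^{-K/4}\le\varepsilon$. It therefore reaches $Y'$ with probability at least
$$\frac{F_\tau(Y,Y')}{(1+2\eta)\,\pi_{\tau-1}(Y)}.\tag{3}$$
The same holds for a backward move from a good node $(\tau,Y')$, with $\pi_\tau(Y')$ in the denominator.

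**Check.** For two fresh samples $x,x'$, the quantity
$$\sum_{\pm}\mathbb E\Big[\big(f^\pm_{\Xi_\tau}(\bot)+f^\pm_{\Xi_\tau}(x)-1\big)\big(f^\pm_{\Xi_\tau}(\bot)+f^\pm_{\Xi_\tau}(x')-1\big)\ \Big|\ Y_\tau=Y\Big]$$
lies in $[-2K^2,2K^2]$ and has mean $\Gamma_\tau(Y)$. Rescale it to $[0,1]$, round it randomly to a bit, and count the ones over $O(K^4\eta^{-4}\log T)$ pairs. By Hoeffding's inequality, we get a check that passes if $\Gamma_\tau(Y)\le\eta^2/2$ and fails at a bad node, each with error at most $\varepsilon$.

**The algorithm.** A *round trip to $\tau$* starts at $(0,\emptyset)$, moves forward to time $\tau$, and moves back to time $0$. It checks every node it visits, and raises an *alarm* if any move or check fails.

Let $\sigma=T-n$. The state $\Xi_\sigma$ ends sweep $2k-1$, so it determines the output of $\mathsf M$, which we denote by $\mathrm{out}(\Xi_\sigma)$. A *guess* moves forward from $(0,\emptyset)$ to a node $(\sigma,Y)$. It returns a bit drawn from the law of $\mathrm{out}(\Xi_\sigma)$ given $Y_\sigma=Y$, or $0$ if a move fails.

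> **Algorithm $\mathsf O$.**
> 1. For each $\tau\in[T]$, make $T^5$ round trips to $\tau$. If there is any alarm, output $1$.
> 2. Otherwise make $T^3$ guesses. Output $1$ if and only if their average differs from $\Pr[\mathsf M(\mu^n)=1]$ by more than $1/(2T)$.

The algorithm stores at most $t+1$ samples and $O(\log K)$ bits of counters. It uses only private coins, and reads $O(K^4T^{28})\le K^5$ samples.

### 4.2 Analysis of $\mathsf O$

**Lemma 4.1.** *On samples of $\mu$, each round trip raises an alarm with probability at most $T^{-8}$.*

**Lemma 4.2.** *Suppose that, on samples of $\nu$, each round trip raises an alarm with probability at most $T^{-4}$. Then a guess equals $1$ with probability within $T^{-2}$ of $\Pr[\mathsf M(\nu_p^n)=1]$.*

*Proof of Theorem 1.1.* On samples of $\mu$, Step 1 raises an alarm with probability at most $T^{-2}$. By Lemma 4.2 with $\nu=\mu$ and Hoeffding's inequality, Step 2 outputs $0$ with probability $1-e^{-\Omega(T)}$.

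Now let $\nu$ be as in the theorem. If some round trip has alarm probability above $T^{-4}$, Step 1 outputs $1$ with probability at least $1-e^{-T}$. Otherwise, by Lemma 4.2, the mean of a guess is at least $1/T-T^{-2}$ away from $\Pr[\mathsf M(\mu^n)=1]$. Then Step 2 outputs $1$ with probability $1-e^{-\Omega(T)}$. ∎

*Proof of Lemma 4.1.* When $\nu=\mu$, the quantity $-\Delta^\pm(\xi)$ is the conditional probability that the adjacent step is irregular. So $\mathbb E\,\Gamma_\tau(Y_\tau)\le2\varepsilon$, and $\Pr[\Gamma_\tau(Y_\tau)>\eta^2/2]\le4T^{-10}$.

Consider a reference walk that moves forward and then backward, using the exact conditional laws of adjacent buffers. Whenever it is at time $\tau$, it has the law of $Y_\tau$. From a good node, the transition probabilities of our move are at least $1-\varepsilon$ times the regular part of those of the reference walk. Coupling the two walks bounds the alarm probability by $(2T+1)(4T^{-10}+3\varepsilon)\le T^{-8}$. ∎

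For Lemma 4.2 we need an exact formula for the output distribution of $\mathsf M$. Define $\Phi_T=1$ and
$$\Phi_{\tau-1}(\xi)=\mathbb E\big[L(Z^+_\tau)\,\Phi_\tau(\Xi_\tau)\ \big|\ \Xi_{\tau-1}=\xi\big].$$

**Claim 4.3.** *For $o\in\{0,1\}$, we have $\Pr[\mathsf M(\nu_p^n)=o]=\sum_{\xi:\,\mathrm{out}(\xi)=o}\pi_\sigma(\xi)\Phi_\sigma(\xi)$.*

Informally, every marked sample is either in the buffer at time $\sigma$ or arrives during the last sweep. The proof is in Appendix B.

*Proof of Lemma 4.2.* Define a *damped walk* as follows. From a good node it moves with exactly the probabilities (3), or their backward versions. It dies with the remaining probability, which is at most $3\eta$. It also dies on reaching a bad node.

Every path is at most as likely for the damped walk as for $\mathsf O$. So a damped round trip reaches a bad node with probability at most $T^{-4}/(1-\varepsilon)$. In total it dies with probability at most $6T\eta+2T^{-4}=8T^{-4}$. Call this bound $\kappa$.

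*Reversibility.* Let $\phi_\tau(Y)\in[0,1]$ be the probability that the damped backward walk from $(\tau,Y)$ reaches $(0,\emptyset)$ alive. Set $\phi_\tau(Y)=0$ if $\pi_\tau(Y)=0$.

Consider a path of good nodes from $(0,\emptyset)$ to $(\tau,Y)$. By (3) and $\pi_0(\emptyset)=1$, its forward probability is $\pi_\tau(Y)$ times its backward probability. So the damped forward walk is alive at $(\tau,Y)$ with probability $\pi_\tau(Y)\phi_\tau(Y)$. It follows that
$$1-\kappa\le\sum_Y\pi_\tau(Y)\phi_\tau(Y)^2\le\sum_Y\pi_\tau(Y)\phi_\tau(Y)\le1.\tag{4}$$

For good $(\tau,Y')$ we have $\sum_YF_\tau(Y,Y')\phi_{\tau-1}(Y)=(1+2\eta)\pi_\tau(Y')\phi_\tau(Y')$. Together with (2) and (4), this gives
$$\sum_{Y,Y'}F_\tau(Y,Y')\,\phi_{\tau-1}(Y)\big(1-\phi_\tau(Y')\big)\le(1+\eta)-(1+2\eta)(1-\kappa)\le2\kappa.\tag{5}$$

*From buffers to states.* Write $\phi_\tau(\xi)=\phi_\tau(Y(\xi))$, and define
$$D_\tau(\xi)=\max\{0,1-\Phi_\tau(\xi)\}\in[0,1],\qquad\mathcal D_\tau=\sum_\xi\phi_\tau(\xi)\pi_\tau(\xi)D_\tau(\xi).$$
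Dropping the irregular steps from the recursion for $\Phi$ gives
$$\pi_{\tau-1}(\xi)\Phi_{\tau-1}(\xi)\ge\sum_{\xi'}F_\tau(\xi,\xi')\big(1-D_\tau(\xi')\big).$$
By (2), this implies
$$\pi_{\tau-1}(\xi)D_{\tau-1}(\xi)\le\pi_{\tau-1}(\xi)|\Delta^+(\xi)|+\sum_{\xi'}F_\tau(\xi,\xi')D_\tau(\xi').$$

Multiply by $\phi_{\tau-1}(\xi)$ and sum over $\xi$. The first term contributes at most $\eta$, because $\phi$ vanishes at bad nodes. In the second term, use
$$\phi_{\tau-1}(\xi)\le\phi_\tau(\xi')+\phi_{\tau-1}(\xi)\big(1-\phi_\tau(\xi')\big).$$
By (2), the first part contributes at most $\mathcal D_\tau+\eta$. By (5), the second contributes at most $2\kappa$. Thus $\mathcal D_{\tau-1}\le\mathcal D_\tau+2\eta+2\kappa$. Since $\mathcal D_T=0$, we get $\mathcal D_\sigma\le2n(\eta+\kappa)\le9T^{-3}$.

*Conclusion.* Let $m_o=\sum_{\xi:\,\mathrm{out}(\xi)=o}\phi_\sigma(\xi)\pi_\sigma(\xi)$. By (4), $m_0+m_1\ge1-\kappa$.

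A guess equals $o$ with probability at least $m_o$, because its walk dominates the damped walk. By Claim 4.3, $\Pr[\mathsf M(\nu_p^n)=o]\ge m_o-\mathcal D_\sigma$. So the two probabilities differ by at most $\kappa+\mathcal D_\sigma\le T^{-2}$. ∎

### 4.3 Data Stream Applications

*Proof of Corollary 1.2.* If $\mathsf M$ detects $\mathcal F$ at rate $p$, then $\mathsf O$ detects $\mathcal F$ at rate $1$. Hence
$$s_1=O\left(\frac{bp\Lambda ks}{\log K}+b\Lambda+b\log T+\log K\right).$$
For large $C$, the last three terms contribute at most $s_1/2$. ∎

*Proof of the lower bound in Corollary 1.4(2).* Consider a one-pass algorithm with $(r/16)\log q$ bits and $q^{1/10}$ samples. Let $f_{j,v}(x)$ be its acceptance probability if it reads $x$ in state $v$ at time $j$, and reads samples of $\mu$ afterwards. By a hybrid argument, its advantage on $\nu_\theta$ is at most
$$q^{1/10}\max_{j,v}|\nu_\theta(f_{j,v})-\mu(f_{j,v})|.$$

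We use the following tail bound [BR94]. For even $r\ge4$, a sum of $q$ variables in $[0,1]$ that are $r$-wise independent deviates from its mean by at least $y$ with probability at most $8(qr/y^2)^{r/2}$.

For uniform $\theta$, the quantity $q\,\nu_\theta(f_{j,v})$ is such a sum, with mean $q\,\mu(f_{j,v})$. Taking $y=q^{7/8}$ gives probability at most $8q^{-r/8}$. By a union bound over $(j,v)$, some $\theta$ has advantage at most $q^{-1/40}<1/3$.

Now apply Corollary 1.2 with $K=q^{1/50}$, $b=O(\log q)$ and $s_1=(r/16)\log q$. ∎

## 5 Multi-Pass Lower Bound for the Needle Problem of Order $r$

We now prove Theorem 1.3. The advantage is at most $np$, so $np\ge1/3$. We may assume that $p$ is smaller than a constant depending on $r$, and that $kn\le p^{-r-1}$, since otherwise the conclusion is immediate.

In this section the marks have rate $2p$, and we redefine
$$L=\bar\nu/\mu,\qquad\text{where }\bar\nu=(\mu+\nu)/2.$$
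Then $L\ge1/2$. Equation (1) still holds, since $\nu_p=(1-2p)\mu+2p\bar\nu$. The random $\nu$ is independent of the null experiment, and unconditional expectations now also average over $\nu$.

For marks of rate $2p$ we have $\Lambda=O(r)$. Put $K=\delta^{-1/4}$. A large enough $C_r=O(r^2)$ ensures $K\ge T^{c_0\Lambda+4r}$. So Section 3 applies, with
$$R=O_r\big(1+ks/\log(1/\delta)\big).$$
We use only sweep $2k-1$, and write $W_j,J_j,d_j$ without the superscript.

The hypothesis on $\nu$ enters through the following claim.

**Claim 5.1.** *Let $V$ be a random variable and $B\subseteq[n]$ a random set in the null experiment.*

- *(a) If $|B|\le m\le r$ and $\Psi_V:\mathcal X^{r-m}\to[-1,1]$, then*
$$\big|\mathbb E[L(X_B)\,\nu^{r-m}(\Psi_V)]-\mathbb E[\mu^{r-m}(\Psi_V)]\big|\le2T^r\delta\le\varepsilon.$$
- *(b) If $|B|\le r-2$ and $f_V:\mathcal X\to[0,K]$, then $\mathbb E\big[L(X_B)\,|\nu(f_V)-\mu(f_V)|\big]\le\varepsilon$.*

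### 5.1 The Ideal Process

Let $g_j(x)=\Pr[X_j=x\mid\omega,W_{j-1}]/\mu(x)$. A marked position $j$ is *open* if $|J_{j-1}\cap P|\le r-2$, and *blocked* otherwise. It is *planted* if it is open and $g_j(X_j)\le K$.

Let $B_j$ be the set of planted positions in $J_j$, and let $B_j^+$ be the set of planted positions in $J_{j-1}\cup\{j\}$. Then $|B_j^+|\le r-1$, because the last element of $B_j^+$ was open while all the others were on the list. Put
$$S_j=(\omega,P,W_j,J_j,B_j,X_{B_j}).$$
By locality and Fact 2.1(b), $X_j$ has law $g_j\mu$ given $S_{j-1}$.

Define $L_j(x)=L(x)$ if $j$ is open and $g_j(x)\le K$, and $L_j(x)=1$ otherwise. Let $N_j=\mu(g_jL_j)\ge1/2$.

The *ideal process* draws $\nu$, and draws $S_0$ from its null law. At step $j$, it draws $(X_j,S_j)$ from the null conditional law given $S_{j-1}$, reweighted by $L_j(X_j)/N_j$. We write $\tilde{\mathbb E}$ for expectation in this process.

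**Claim 5.2.** *The ideal law of $(\nu,S_j)$ is within $\ell_1$ distance $6j\varepsilon$ of the null law of $(\nu,S_j)$ weighted by $L(X_{B_j})$.*

Both claims are proved in Appendix C. By Claim 5.2 and Claim 5.1(a), the output of $\mathsf M$ in the ideal process is within $O(T\varepsilon)$ of its distribution on $\mu^n$.

### 5.2 Proof of Theorem 1.3

Let
$$\Pi=\big(\nu,\ \omega,\ P,\ W_0,\ (W_{j-1})_{j\in P},\ W_n\big).$$
The *true process* runs $\mathsf M$ with the marked samples drawn from $\bar\nu$ and the others from $\mu$. Let $\mathrm{KL}$ be the divergence of the ideal law of $\Pi$ from its true law. Since $\Pi$ determines the output, Pinsker's inequality gives $\mathrm{KL}=\Omega(1)$. We now bound $\mathrm{KL}$ from above.

**Decomposition over the marks.** For $j\in[n]$, let $j^*+1$ be the first mark after $j$, with $j^*=n$ if there is none. Put
$$G_j(x)=\frac{\Pr[X_j=x\mid\omega,P,W_{j-1},W_{j^*}]}{\mu(x)},\qquad\lambda_j=\mu(G_jL),\qquad\tilde\lambda_j=\frac{\mu(G_jL_j)}{N_j}.$$
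By Fact 2.1(b), the true law of $\Pi$ has density $\prod_{j\in P}\lambda_j$ with respect to its null law.

In the ideal process, $W$ follows its null Markov kernel at unmarked positions. So for $j\in P$, given the ideal history before step $j$, the variable $W_{j^*}$ has density $\tilde\lambda_j$ with respect to its null law given $(\omega,P,W_{j-1})$. The chain rule and convexity of KL divergence give
$$\mathrm{KL}\le\tilde{\mathbb E}\sum_{j\in P}\ln\frac{\tilde\lambda_j}{\lambda_j}.\tag{6}$$

**Open marks.** By the log-sum inequality, the expectation of the $j$-th term given $(\nu,S_{j-1})$ is at most
$$\tilde{\mathbb E}\left[\ln\frac{L_j(X_j)}{N_jL(X_j)}\ \middle|\ \nu,S_{j-1}\right]\le2\Pr[g_j(X_j)>K\mid S_{j-1}]+\min\{1,2|N_j-1|\}.\tag{7}$$
Here we used $L\ge1/2$ and $N_j\ge1/2$. Also, for open $j$ we have $|B_{j-1}|\le r-2$ and
$$N_j-1=\tfrac12(\nu-\mu)\big(g_j\mathbb 1_{g_j\le K}\big).\tag{8}$$

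**Blocked marks.** Here $\tilde\lambda_j=1$ and $\lambda_j=\nu((1+G_j)/2)$. Let
$$\psi(y)=-\ln\frac{1+\min\{y,2\}}2\in[-1,1].$$
By Jensen's inequality, the expectation of the $j$-th term given $(\nu,S_{j-1})$ is at most
$$\mathbb E[\nu(\psi\circ G_j)\mid\nu,S_{j-1}].\tag{9}$$

We will use the inequality
$$\psi(y)+\frac{y-1}2\le y\ln y-y+1\qquad(y\ge0).$$
For $y\le2$, the value $(y-1)^2/4$ lies between the two sides. For $y\ge2$, the right side has the larger derivative. Since $\mu(G_j)=1$, it follows that $\mu(\psi\circ G_j)\le\mu(G_j\ln G_j)$.

**Passing to the null experiment.** The bounds (7) and (9) are functions of $(\nu,S_{j-1})$ of absolute value at most $3$. By Claim 5.2, we may average them under the null law weighted by $L(X_{B_{j-1}})$, at a cost of $O(T\varepsilon)$ each. Claim 5.1(b) and (8) dispose of the term $|N_j-1|$. Claim 5.1(a) removes the weight and replaces $\nu$ by $\mu$. Thus (6) gives
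$$\mathrm{KL}\le4p\sum_j\Pr[g_j(X_j)>K]+\sum_j\mathbb E\big[\mu(G_j\ln G_j);\ j\text{ blocked}\big]+O(T^2\varepsilon).\tag{10}$$

**The information bound.** For $j\le\ell$, the transcript $W_{j-1}$ is a function of $(\omega,W_\ell,X_{<j})$. As the samples are independent,
$$\sum_{j\le\ell}\mathrm I(X_j;W_{j-1},W_\ell\mid\omega)\le\sum_{j\le\ell}\mathrm I(X_j;W_\ell\mid\omega,X_{<j})\le\mathrm H(W_\ell\mid\omega)\le2ks.\tag{11}$$

For the first sum in (10), note that $y\ln y-y+1\ge y(\ln K-1)\mathbb 1_{y>K}$. Hence
$$\Pr[g_j(X_j)>K]\le\frac{\mathrm I(X_j;W_{j-1}\mid\omega)}{\ln K-1}.$$
By (11) with $\ell=n$, this sum contributes $O(pks/\log K)=O(pR)$.

For the second sum, condition on $\omega$, on $X$, and on the marks after $j$. This fixes $J_{j-1}$ and the nonnegative number $\mu(G_j\ln G_j)$. Position $j$ is then blocked with probability at most $2p(2pR)^{r-1}$.

Given $j^*=\ell$, the mean of $\mu(G_j\ln G_j)$ is $\mathrm I(X_j;W_{j-1},W_\ell\mid\omega)$. Also, $\Pr[j^*=\ell]\le2p$ for $\ell<n$. By (11), the second sum is at most
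$$2p\,(2pR)^{r-1}(2pn+1)\,2ks .$$

Put $E=np^{r+1}ksR^{r-1}$. Since $np\ge1/3$, we have shown that $pR+E=\Omega_r(1)$. Since also $R=O_r(ks)$, we have $(pR)^r=O_r(E)$. Therefore $E=\Omega_r(1)$, which is the theorem. ∎

*Proof of the lower bound in Corollary 1.4(1).* A uniform polynomial of degree less than $r$ takes independent uniform values at any $r$ distinct points. So Theorem 1.3 applies with $\delta=r^2/q$. ∎

## 6 Upper Bounds

### 6.1 Algorithms for Hidden Polynomials

**Corollary 1.4(1).** Split the stream into windows of $m=\Theta(s/\log q)$ samples, where $r+1\le m\le1/p$. Store one window at a time. Accept if some window contains $r+1$ points, with distinct first coordinates, on a polynomial of degree less than $r$.

In the planted case, a window contains $r+1$ planted points with distinct first coordinates with probability $\Omega_r((mp)^{r+1})$. So $n=O_r(1/(p^{r+1}m^r))$ samples suffice. Under $\mu$, the acceptance probability is at most $nm^r/q=O_r(p^{-r-1}/q)$, which is below $1/3$ when $C_r$ is large.

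**Corollary 1.4(2).** Store $m=\lceil4r/p\rceil$ samples. Accept if some polynomial of degree less than $r$ passes through $2r$ of them. By the Chernoff bound, the planted polynomial does so with high probability. Under $\mu$, the acceptance probability is at most
$$q^r\binom m{2r}q^{-2r}\le\left(\frac{O(1)}{p^2q}\right)^r<\frac13 .$$
This completes the proof of Corollary 1.4. ∎

### 6.2 A Universal Algorithm for Small Memory

*Proof of Corollary 1.5.* Let $r=\lceil\alpha/\gamma\rceil$, so that $np^{r+1}(ks)^r\le p$. By Theorem 1.3, when $p$ is small, every prior on $\mathcal F$ satisfies $\|\mathbb E[\nu^r]-\mu^r\|_{TV}>p^{C_r}$. The minimax theorem then gives a single function $f:\mathcal X^r\to[0,1]$ with
$$\nu^r(f)-\mu^r(f)\ge p^{C_r}\qquad\text{for all }\nu\in\mathcal F .$$

Apply the operator $g\mapsto(g-(1-p)\mu(g))/p$ to $f$ in each coordinate. The resulting function $f'$ satisfies
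$$|f'|\le(2/p)^r,\qquad\nu_p^r(f')=\nu^r(f),\qquad\mu^r(f')=\mu^r(f).$$
It therefore suffices to estimate the mean of $f'$ on $p^{-O(1)}$ disjoint $r$-tuples of consecutive samples, using randomized rounding and a counter. ∎

## References

- [AMOP08] A. Andoni, A. McGregor, K. Onak, R. Panigrahy. Better bounds for frequency moments in random-order streams. arXiv:0808.2222.
- [BGL+24] M. Braverman, S. Garg, Q. Li, S. Wang, D. P. Woodruff, J. Zhang. A new information complexity measure for multi-pass streaming with applications. STOC 2024.
- [BGW20] M. Braverman, S. Garg, D. P. Woodruff. The coin problem with applications to data streams. FOCS 2020.
- [BR94] M. Bellare, J. Rompel. Randomness-efficient oblivious sampling. FOCS 1994.
- [BT87] B. Bollobás, A. Thomason. Threshold functions. Combinatorica 7, 1987.
- [CMVW16] M. Crouch, A. McGregor, G. Valiant, D. P. Woodruff. Stochastic streams: sample complexity vs. space complexity. ESA 2016.
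- [DS18] Y. Dagan, O. Shamir. Detecting correlations with little memory and communication. COLT 2018.
- [FB81] M. Fischler, R. Bolles. Random sample consensus. Communications of the ACM 24(6), 1981.
- [FK18] M. Forbes, Z. Kelley. Pseudorandom generators for read-once branching programs, in any order. FOCS 2018.
- [GHPS26] S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.
- [GKLR21] S. Garg, P. Kothari, P. Liu, R. Raz. Memory-sample lower bounds for learning parity with noise. RANDOM 2021.
- [GPW17] M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS 2017.
- [GRT19] S. Garg, R. Raz, A. Tal. Time-space lower bounds for two-pass learning. CCC 2019.
- [HLV17] E. Haramaty, C. H. Lee, E. Viola. Bounded independence plus noise fools products. CCC 2017.
- [JMNR19] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS 2019.
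- [LL25] Q. Li, X. Lyu. Multi-pass streaming lower bounds for uniformity testing. arXiv:2511.03960.
- [LNW14] Y. Li, H. L. Nguyen, D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014.
- [LPN27] An optimal memory lower bound for learning parity with noise. arXiv:2612.49123.
- [LTWY23] X. Lyu, A. Tal, H. Wu, J. Yang. Tight time-space lower bounds for constant-pass learning. FOCS 2023.
- [LWZ25] Q. Li, S. Wang, J. Zhang. Multi-pass memory lower bounds for learning problems. COLT 2025.
- [LZ23] S. Lovett, J. Zhang. Streaming lower bounds and asymmetric set-disjointness. FOCS 2023.
- [Par27] Parity learning beyond constant passes. arXiv:2612.46031.
- [PGV+27] A. Pensia, D. Gupta, K. A. Verchand, V. Sharan, A. Vedantam. Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.
- [Raz16] R. Raz. Fast learning requires good memory: a time-space lower bound for parity learning. FOCS 2016.

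## A Omitted Proofs in Section 2

*Proof of Fact 2.1.* For each pass that it involves, $W^h_c$ determines both the starting state and the state at cut $c$. Running these passes forward gives (a).

For (b), take a possible assignment of transcripts to the cuts. By induction on the pass, it occurs exactly when every block carries each specified incoming state to the specified outgoing state. This is a separate condition on each block. For a block between two cuts, the condition involves only the transcripts at those cuts. ∎

*Proof of Fact 2.2.* For (a), the mean of $\mathrm{den}(Z\mid V)/\mathrm{den}(Z\mid V')$ given $V'$ is at most $\sum_z\Pr[Z=z\mid V]=1$. Apply Markov's inequality. Part (c) is the same computation, with $\mu(z)$ in place of $\Pr[Z=z\mid V]$. For (b), the ratio of the two densities is at most $1/\Pr[Q\mid V]$, whose mean is at most $D$. ∎

## B Omitted Proofs in Section 4

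*Proof of Claim 4.3.* Write $W_j,A_j,Z_j$ for the variables of sweep $2k-1$, and put $\Sigma_j=(\omega,P,W_j,A_j)$. At time $T-j$ the last sweep is at cut $j$. Its state is $(\Sigma_j,W_j^{2k},A_j^{2k})$, and its next arrival is $Z_j$.

Given $(\omega,P,W_j)$, the triple $(Z_j,\Sigma_{j-1},A_j)$ depends only on $X_{\le j}$, while $(W^{2k}_j,A^{2k}_j)$ depends only on $X_{>j}$. By Fact 2.1(b) and induction on $j$, we get $\Phi_{T-j}(\Xi_{T-j})=v_j(\Sigma_j)$, where
$$v_0=1,\qquad v_j(\Sigma_j)=\mathbb E[L(Z_j)\,v_{j-1}(\Sigma_{j-1})\mid\Sigma_j].$$

Write $L(A_j)$ for the product of $L$ over the samples in $A_j$. We show by induction that
$$\mathbb E[L(A_j)v_j(\Sigma_j)\mid\omega,P,W_j]=\mathbb E[L(X_{P\cap[j]})\mid\omega,P,W_j].\tag{12}$$
Both sides equal $1$ for $j=0$. For $j\ge1$, we have $L(A_j)L(Z_j)=L(A_{j-1})L(X_{P\cap\{j\}})$. So the left side of (12) equals
$$\mathbb E\big[L(X_{P\cap\{j\}})\cdot L(A_{j-1})v_{j-1}(\Sigma_{j-1})\ \big|\ \omega,P,W_j\big].$$

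Given $(\omega,P,W_{j-1})$, the pair $(X_j,W_j)$ is independent of $X_{<j}$. We may therefore replace the factor $L(A_{j-1})v_{j-1}(\Sigma_{j-1})$ by any function of $(\omega,P,W_{j-1},X_{<j})$ with the same conditional mean given $(\omega,P,W_{j-1})$. By the induction hypothesis, $L(X_{P\cap[j-1]})$ is such a function. This proves (12).

The case $j=n$, together with (1), is the claim. ∎

## C Omitted Proofs in Section 5

*Proof of Claim 5.1.* For (a), split according to the value $B_0$ of $B$. There are at most $(n+1)^m\le T^r$ values. The contribution of $B_0$ is the integral of
$$(y,z)\mapsto\mathbb E[\Psi_V(z)\,\mathbb 1_{B=B_0}\mid X_{B_0}=y]\in[-1,1]$$
against the signed measure $\mathbb E[\bar\nu^{|B_0|}\times\nu^{r-m}]-\mu^{|B_0|+r-m}$. This measure is obtained from $\mathbb E[\nu^r]-\mu^r$ by discarding some coordinates and randomly resampling others from $\mu$. So its $\ell_1$ norm is at most $2\delta$.

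For (b), apply (a) with $m=r-2$ and
$$\Psi_V(x,x')=\frac{(f_V(x)-\mu(f_V))(f_V(x')-\mu(f_V))}{K^2}.$$
This gives $\mathbb E[L(X_B)(\nu(f_V)-\mu(f_V))^2]\le2K^2T^r\delta$. Part (a) also gives $\mathbb E\,L(X_B)\le2$. By Cauchy–Schwarz, the quantity in (b) is at most $2K\sqrt{T^r\delta}=2T^{r/2}/K\le\varepsilon$. ∎

*Proof of Claim 5.2.* Let $\rho_j$ be the null law of $(\nu,S_j)$ weighted by $L(X_{B_j})$. Then $\rho_0$ is the initial law of the ideal process. Stochastic kernels contract $\ell_1$ distance, so it suffices to show that one ideal step takes $\rho_{j-1}$ to within $6\varepsilon$ of $\rho_j$.

Let $Z=X_{d_j}$ if a planted index is evicted at step $j$, and $Z=\bot$ otherwise. Let $\mathcal H$ be the event $\mathrm{den}(Z\mid S_j)>K$. Apply Lemma 3.1 with $Q=B_j^+$, which takes at most $T^r\le K^{1/4}$ values. This gives $\Pr[\mathcal H]\le\varepsilon$.

First omit the normalization $1/N_j$ from the step. This changes the result by at most $\mathbb E[L(X_{B_{j-1}})|N_j-1|]$, which is at most $\varepsilon$ by (8) and Claim 5.1(b). Here $N_j=1$ unless $j$ is open. Since
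$$L(X_{B_{j-1}})L_j(X_j)=L(X_{B_j^+})=L(X_{B_j})L(Z),$$
the unnormalized step produces $\rho_j$ multiplied by $\mathbb E[L(Z)\mid\nu,S_j]$.

For $x\in\mathcal X$, let $f_{S_j}(x)=\Pr[Z=x\mid S_j]/\mu(x)$ if this ratio is at most $K$, and let $f_{S_j}(x)=0$ otherwise. The distance of the unnormalized result from $\rho_j$ is at most
$$\mathbb E\big[L(X_{B_j})\,|\nu(f_{S_j})-\mu(f_{S_j})|\big]+\mathbb E\big[L(X_{B_j^+})+L(X_{B_j});\ \mathcal H\big].$$
The function $f_{S_j}$ vanishes unless $|B_j|\le r-2$, so the first term is at most $\varepsilon$ by Claim 5.1(b). The second is at most $4\varepsilon$ by Claim 5.1(a). The total error is at most $6\varepsilon$. ∎
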